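\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The three-lines theorem gives a short proof of the strong converse\\
for entanglement-assisted capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If an entanglement-assisted code for a finite-dimensional memoryless quantum
channel has a rate above capacity, then its success probability is
exponentially small in the number of channel uses. This was first derived from
the quantum reverse Shannon theorem, and then by Gupta and Wilde from the
multiplicativity of completely bounded norms. This paper proves it using only
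linear algebra, a Lagrange multiplier, and Hadamard's three-lines theorem. We
place the Stinespring isometry of the channel in an analytic family on a strip.
On one edge of the strip the receiver can do no better than guess, and on the
other the success probability is controlled by an operator norm for a single
channel use. No additivity theorem, data-processing inequality, or minimax
theorem is needed. With one further lemma, the same argument gives the
Gupta--Wilde bound in terms of the sandwiched R\'enyi mutual information, for
every order $\alpha>1$ and every blocklength.
\end{abstract}

\section{Introduction}

Shared entanglement makes the capacity of a quantum channel as easy to write
down as that of a classical one. Bennett \textit{et al}.~\cite{BSST} showed that
the entanglement-assisted classical capacity of a channel $\cN$ is the largest
mutual information $I(\cN)$ that one use of it can generate (see also
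\cite{Hol}). The analogy extends to the strong converse: at any rate above
$I(\cN)$, the probability of decoding correctly vanishes exponentially fast. The
proofs are less alike. For a classical channel, one writes down the optimality
conditions for the input distribution and applies a tail bound to a sum of
independent terms \cite{Gal}. For a quantum channel, the inputs may be entangled
with each other and with the receiver, and much heavier tools have been used to
handle them.

The first proofs, by Bennett \textit{et al}.~\cite{BDHSW} and Berta
\textit{et al}.~\cite{BCR}, go through an optimal simulation of the channel.
Gupta and Wilde \cite{GW} gave a more direct proof in the style of Arimoto
\cite{Ari}. They combine the meta-converse of Matthews and Wehner \cite{MW} with
data processing for the sandwiched R\'enyi divergence \cite{MDSFT,WWY}, which
bounds the success probability by a R\'enyi mutual information of
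$\cN^{\otimes n}$. They show that this quantity is additive, using Lieb's
concavity theorem, Sion's minimax theorem, and the multiplicativity theorem of
Devetak \textit{et al}.~\cite{DJKR}. Finally, they let the R\'enyi order tend to
one, uniformly in the input state. Cooney \textit{et al}.~\cite{CMW} extended the
resulting bound to codes with feedback, and Li and Yao \cite{LY} proved that its
exponent is optimal. A textbook account is in \cite[Section~11.2]{KLW}.

Some steps of this argument have other proofs. Jen\v{c}ov\'a \cite{Jen} obtained
the multiplicativity theorem from a Schatten norm of the complementary channel.
Baghali Khanian \textit{et al}.~\cite{KLS} recently obtained both
multiplicativity and additivity from Epstein's concavity theorem and a de~Finetti
reduction. Cheng and Gao \cite{CG} shortened the one-shot step. These works
replace single steps and leave the overall route in place. There are also recent
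strong converses for unassisted capacities \cite{CT,BT,Sch}, and second-order
expansions for entanglement-assisted codes at a fixed error \cite{SO1,SO2}.

\section{Summary of results}

We prove the main theorem of \cite{GW} along the lines of the classical
argument. For every finite-dimensional channel $\cN$ and every $r>I(\cN)$, we
find a $t>0$ such that all entanglement-assisted codes of blocklength $n$ and
rate $R$ satisfy
\begin{equation}
p_{\mathrm{succ}}\leq\exp\left\{-n\,\frac{t}{1+t}\,(R-r)\right\}.
\label{eq:main}
\end{equation}
This is Theorem~\ref{thm:main}. Its proof uses none of the results listed above,
nor strong subadditivity or the weak converse. In particular, no R\'enyi
divergence appears in it, and no entropy of $n$ systems is ever computed.

Let $V$ be a Stinespring isometry of $\cN$. Let $\rho$ be an input state, and let
$\sigma$ and $\tau$ be the resulting states of the receiver and the environment.
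The proof studies the operators
\begin{equation}
V_z=\left(\sigma^{-z/2}\otimes\tau^{z/2}\right)V\rho^{-z/2},
\qquad -1\leq\operatorname{Re}z\leq t,
\label{eq:family}
\end{equation}
and the value that the success probability of a fixed code takes when $V$ is
replaced by $V_z$. It has three steps.

\begin{enumerate}
\item On the line $\operatorname{Re}z=-1$, the Kraus operators of $V_z$ are
$\sigma^{1/2}$ times an orthonormal family. This property passes to tensor
powers, and it bounds the value by the guessing probability $e^{-nR}$.

\item On the line $\operatorname{Re}z=t$, the value is at most
$\Vert V_t\Vert^{2n}$. The optimality condition for the mutual information
supplies a $\rho$ for which $\Vert V_t\Vert^{2}\leq e^{tr}$ when $t$ is small.

\item Since $V_0=V$, the three-lines theorem gives (\ref{eq:main}).
\end{enumerate}

Gupta and Wilde also give an explicit exponent. Theorem~\ref{thm:exponent}
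recovers it exactly, by a different choice of the weights in (\ref{eq:family}).
That refinement occupies Section~\ref{sec:exponent} and is not needed for the
strong converse.

The ingredients have precedents. Beigi \cite{Bei} applied complex interpolation
to the sandwiched R\'enyi divergence, and Wilde \cite{Wil} applied it to a
Stinespring isometry multiplied by complex powers of states. The orthonormality
in the first step says that the rotated Petz recovery maps \cite{Pet,Wil} of the
complementary channel preserve the trace. The weight $\sigma^{-s}\otimes\tau^{s}$
occurs in a variational formula of \cite{MDSFT} and in the tilted states of
\cite{CT}. Using single-letter optimality conditions to control all blocklengths
is classical \cite{Gal,Ari}, and our operator inequality (\ref{eq:test}) is a
form of Schur's test, an unweighted quantum version of which was proved by
interpolation in \cite{FL}. What we add is the family (\ref{eq:family}), applied
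directly to a code, with two boundary estimates that tensorize on sight.

\section{Notation and Definitions}

Hilbert spaces are finite-dimensional, and entropies and rates are measured in
nats. We write $\one$ for the identity, $\Vert\cdot\Vert$ for the operator norm,
$X>0$ for a positive definite operator, and $H(\rho)=-\Tr\{\rho\ln\rho\}$.
Identity factors in tensor products are often omitted. For $X>0$, the function
$X^z=e^{z\ln X}$ is entire, and it is unitary for imaginary $z$.

Fix a channel $\cN$ from $A$ to $B$ and an isometry $V:A\to B\otimes E$ such that
$\cN(X)=\Tr_E\{VXV^\dag\}$. The complementary channel is
$\cN^c(X)=\Tr_B\{VXV^\dag\}$. The mutual information of the channel is
\begin{equation}
I(\cN)=\max_\rho I(\rho,\cN),\qquad
I(\rho,\cN)=H(\rho)+H(\cN(\rho))-H(\cN^c(\rho)),
\end{equation}
where $\rho$ ranges over states on $A$. Here $I(\rho,\cN)$ is the mutual
information between the output and a system purifying $\rho$. We shrink $B$ and
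$E$ to the supports of $\cN(\one)$ and $\cN^c(\one)$, which changes neither
$I(\cN)$ nor the success probability of a code. Then $X>0$ implies $\cN(X)>0$ and
$\cN^c(X)>0$.

An entanglement-assisted code of blocklength $n$ and rate $R$ has $M=e^{nR}$
equally likely messages. Alice and Bob share an arbitrary state, of which Bob
holds the part $T$. To send $m$, Alice applies a channel from her part to $A^n$,
producing a state $\omega^m$ on $A^nT$. Its marginal $\omega_T$ does not depend
on $m$. Bob measures $B^nT$ with a POVM $\{\Lambda^m\}$, so that
\begin{equation}
p_{\mathrm{succ}}=\frac1M\sum_m\Tr\left\{\Lambda^m\,
(\cN^{\otimes n}\otimes\mathrm{id}_T)(\omega^m)\right\}.
\end{equation}

We use the three-lines theorem \cite[Theorem~12.8]{Rud} in the following form.
Let $t>0$, and let $u$ be an entire function with values in a Hilbert space,
bounded on the strip $-1\leq\operatorname{Re}z\leq t$. If
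$\langle u(z),u(z)\rangle$ is at most $a$ on the line $\operatorname{Re}z=-1$ and
at most $b$ on the line $\operatorname{Re}z=t$, then
\begin{equation}
\langle u(0),u(0)\rangle\leq a^{t/(1+t)}\,b^{1/(1+t)}.
\label{eq:three-lines}
\end{equation}
This is the scalar theorem applied to $z\mapsto\langle u(0),u(z)\rangle$.

\section{Bounding the success probability with a single-letter operator
inequality}

Fix a code. For any linear operator $L:A^n\to B^n\otimes E^n$, define
\begin{equation}
p(L)=\frac1M\sum_m\Tr\left\{\Lambda^mL\,\omega^mL^\dag\right\}.
\end{equation}
Clearly $p(V^{\otimes n})=p_{\mathrm{succ}}$ and
\begin{equation}
p(L)\leq\Vert L\Vert^2.
\label{eq:norm-bound}
\end{equation}
Moreover, $p(L)$ is the squared Hilbert--Schmidt norm of
\begin{equation}
\xi(L)=M^{-1/2}\bigoplus_m(\Lambda^m)^{1/2}L\,(\omega^m)^{1/2},
\end{equation}
which is linear in $L$. We first identify operators for which Bob can only guess.

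\begin{lemma}
\label{lem:guess}
Let $\zeta$ be a state on $B^n$, and let $W:A^n\to B^n\otimes E^n$ satisfy
$\Tr_{B^n}\{WW^\dag\}=\one$. Then $p(\zeta^{1/2}W)\leq1/M$.
\end{lemma}

\begin{proof}
Write $W=\sum_eK_e\otimes|e\rangle$ in an orthonormal basis of $E^n$. The
hypothesis reads $\Tr\{K_eK_{e'}^\dag\}=\delta_{ee'}$, so the $K_e$ extend to an
orthonormal basis of the operators from $A^n$ to $B^n$. The sum of
$K\omega^mK^\dag$ over such a basis is the same for every basis, because any two
are related by a unitary matrix. For the basis of matrix units
$|b\rangle\langle a|$, it equals $\one\otimes\omega_T$. Dropping the added terms,
which are positive semidefinite, gives
\begin{equation}
\Tr_{E^n}\{W\omega^mW^\dag\}=\sum_eK_e\,\omega^mK_e^\dag\leq\one\otimes\omega_T.
\end{equation}
Hence
$p(\zeta^{1/2}W)\leq\frac1M\sum_m\Tr\{\Lambda^m(\zeta\otimes\omega_T)\}=1/M$.
\end{proof}

The next proposition reduces the converse to an inequality for one channel use.
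The strong converse needs only the case $\kappa=1$, in which $\tau=\cN^c(\rho)$.
The parameter $\kappa$ is included for Section~\ref{sec:exponent}.

\begin{proposition}
\label{prop:test}
Let $\rho>0$ be an operator on $A$, let $\sigma>0$ be a state on $B$, let
$\kappa\in\mathbb{R}$, and put $\tau=\Tr_B\{\sigma^{\kappa-1}V\rho V^\dag\}$.
Suppose that $t>0$ and $r\in\mathbb{R}$ satisfy
\begin{equation}
V^\dag\left(\sigma^{-\kappa t}\otimes\tau^t\right)V\leq e^{tr}\rho^t.
\label{eq:test}
\end{equation}
Then (\ref{eq:main}) holds for every entanglement-assisted code of blocklength
$n\geq1$ and rate $R$.
\end{proposition}

\begin{proof}
We have $\tau>0$, since $\tau$ dominates a positive multiple of $\cN^c(\rho)$.
Define
\begin{equation}
V_z=\left(\sigma^{-\kappa z/2}\otimes\tau^{z/2}\right)V\rho^{-z/2}.
\end{equation}
Changing $\operatorname{Im}z$ multiplies $V_z$ on both sides by unitaries, so
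$\Vert V_z\Vert$ depends only on $\operatorname{Re}z$. By (\ref{eq:norm-bound}),
the entire function $u(z)=\xi(V_z^{\otimes n})$ is therefore bounded on the strip
$-1\leq\operatorname{Re}z\leq t$.

Let $\operatorname{Re}z=t$. Inequality (\ref{eq:test}) says that
$V_t^\dag V_t\leq e^{tr}\one$, so
\begin{equation}
p(V_z^{\otimes n})\leq\Vert V_t\Vert^{2n}\leq e^{ntr}.
\end{equation}

Let $\operatorname{Re}z=-1$, and put $W=\sigma^{-1/2}V_z$. Operators on $B$ can
be moved cyclically under $\Tr_B$, so
\begin{equation}
\Tr_B\{WW^\dag\}
=\tau^{z/2}\,\Tr_B\{\sigma^{\kappa-1}V\rho V^\dag\}\,\tau^{\bar z/2}
=\tau^{1+\operatorname{Re}z}=\one.
\end{equation}
Thus Lemma~\ref{lem:guess} applies to $W^{\otimes n}$ and
$\zeta=\sigma^{\otimes n}$, and gives $p(V_z^{\otimes n})\leq e^{-nR}$.

Since $V_0=V$, the three-lines bound (\ref{eq:three-lines}) yields
$p_{\mathrm{succ}}\leq(e^{-nR})^{t/(1+t)}(e^{ntr})^{1/(1+t)}$, which is
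(\ref{eq:main}).
\end{proof}

\section{Completing the proof of the strong converse}

To first order in $t$, inequality (\ref{eq:test}) with $\kappa=1$ is the
optimality condition for $I(\rho,\cN)$. A logarithmic barrier keeps the optimizer
invertible and makes this condition strict.

\begin{lemma}
\label{lem:lagrange}
For every $r>I(\cN)$, there are a state $\rho>0$ and a number $t>0$ such that
(\ref{eq:test}) holds with $\kappa=1$, $\sigma=\cN(\rho)$, and
$\tau=\cN^c(\rho)$.
\end{lemma}

\begin{proof}
Put $\varepsilon=(r-I(\cN))/\dim A$. The function
$I(\rho,\cN)+\varepsilon\ln\det\rho$ is smooth on the invertible states and tends
to $-\infty$ at their boundary. It therefore has a maximizer $\rho>0$. Let
\begin{equation}
G=-\ln\rho-V^\dag\left(\ln\sigma\otimes\one-\one\otimes\ln\tau\right)V,
\qquad\text{so that}\qquad\Tr\{\rho G\}=I(\rho,\cN).
\end{equation}
The derivative of $H$ at $\rho$ in a traceless Hermitian direction $\Delta$ is
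$-\Tr\{\Delta\ln\rho\}$. Since $\cN(\Delta)$ and $\cN^c(\Delta)$ are also
traceless, the derivative of our function is
$\Tr\{\Delta(G+\varepsilon\rho^{-1})\}$. This vanishes for every such $\Delta$,
so
\begin{equation}
G+\varepsilon\rho^{-1}=\lambda\one
\end{equation}
for some real $\lambda$. Multiplying by $\rho$ and taking the trace gives
$\lambda=I(\rho,\cN)+\varepsilon\dim A\leq r$. Hence
$r\one-G\geq\varepsilon\rho^{-1}\geq\varepsilon\one$. Now keep $\rho$ fixed and
expand at $t=0$, using $V^\dag V=\one$:
\begin{equation}
e^{tr}\rho^t-V^\dag\left(\sigma^{-t}\otimes\tau^t\right)V=t\,(r\one-G)+O(t^2).
\end{equation}
The right-hand side is positive definite for all sufficiently small $t>0$.
\end{proof}

\begin{theorem}[Strong converse]
\label{thm:main}
Let $\cN$ be a finite-dimensional quantum channel. For every $r>I(\cN)$, there is
a $t>0$, depending only on $\cN$ and $r$, such that (\ref{eq:main}) holds for
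every entanglement-assisted code of every blocklength $n\geq1$ and rate $R$. In
particular, along any sequence of such codes whose rates are at least some
$R_0>I(\cN)$, the success probability tends to zero exponentially in $n$.
\end{theorem}

\begin{proof}
Combine Lemma~\ref{lem:lagrange} with Proposition~\ref{prop:test}. For the last
statement, choose $r$ strictly between $I(\cN)$ and $R_0$.
\end{proof}

\section{Recovering the strong converse exponent}
\label{sec:exponent}

For $\alpha>1$, the sandwiched R\'enyi divergence \cite{MDSFT,WWY} is
\begin{equation}
\widetilde D_\alpha(\omega\Vert\eta)=\frac1{\alpha-1}\ln\Tr\left\{\left(
\eta^{\frac{1-\alpha}{2\alpha}}\,\omega\,\eta^{\frac{1-\alpha}{2\alpha}}
\right)^\alpha\right\},
\end{equation}
with powers taken on the support, and with value $+\infty$ unless the support of
$\eta$ contains that of $\omega$. Let $\hat A$ be a copy of $A$, let
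$|\Gamma\rangle=\sum_i|i\rangle_{\hat A}|i\rangle_A$, and purify a state $\rho$
on $A$ by $|\psi^\rho\rangle=(\one\otimes\rho^{1/2})|\Gamma\rangle$. The quantity
in the bound of \cite{GW} is
\begin{equation}
\widetilde I_\alpha(\cN)=\max_\rho\min_\sigma\widetilde D_\alpha\left(
(\mathrm{id}\otimes\cN)(\psi^\rho)\,\middle\Vert\,
\psi^\rho_{\hat A}\otimes\sigma\right),
\label{eq:I-alpha}
\end{equation}
where both optimizations are over states.

We show that the optimality condition for (\ref{eq:I-alpha}) is again an instance
of (\ref{eq:test}). As in \cite{Jen}, we work on the environment. The uniqueness
of the minimizer below is known \cite{HT}, and the differentiation through the
minimum is Danskin's argument \cite{Dan}; we prove both. We need one more
standard fact \cite[Theorem~2.10]{Car}: if a scalar function $\varphi$ is
(strictly) convex on $(0,\infty)$, then $X\mapsto\Tr\{\varphi(X)\}$ is (strictly)
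convex on the positive definite operators.

\begin{lemma}
\label{lem:renyi}
Let $\alpha>1$ and $r>\widetilde I_\alpha(\cN)$. Then the hypotheses of
Proposition~\ref{prop:test} can be met with $t=\alpha-1$ and $\kappa=1/\alpha$.
\end{lemma}

\begin{proof}
Put $q=\alpha/t$, and let $\cK$ be the set of operators $Z>0$ on $B$ with
$\Tr\{Z^{-q}\}\leq1$. This set is convex, and it is closed because its elements
satisfy $Z\geq\one$. For $X>0$ on $A$ and $Z\in\cK$, define
\begin{equation}
Y(X,Z)=\Tr_B\{Z\,VXV^\dag\}>0,\qquad f(X,Z)=\Tr\{Y(X,Z)^\alpha\}.
\end{equation}

\emph{Relation to $\widetilde I_\alpha$.} Take a state $\rho>0$ and a minimizing
$\sigma$ in (\ref{eq:I-alpha}), which may live on the original, unshrunk output
space. Its support contains $B$, because the divergence is finite. Let $Z$ be the
compression of $\sigma^{-1/q}$ to $B$. For each unit eigenvector $v$ of $Z$,
Jensen's inequality gives
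$\langle v|Z|v\rangle^{-q}\leq\langle v|\sigma|v\rangle$, so $Z\in\cK$. Consider
the vector
\begin{equation}
\left(\psi^\rho_{\hat A}\otimes\sigma\right)^{-1/(2q)}V|\psi^\rho\rangle
=\sigma^{-1/(2q)}\,V\rho^{1/(2\alpha)}|\Gamma\rangle.
\end{equation}
Its marginal on $E$ is $Y(\rho^{1/\alpha},Z)$, and its complementary marginal is
the sandwiched operator in (\ref{eq:I-alpha}). The two have the same nonzero
eigenvalues, so $f(\rho^{1/\alpha},Z)\leq e^{t\widetilde I_\alpha(\cN)}$. By
homogeneity in $X$,
\begin{equation}
\inf_{Z\in\cK}f(X,Z)\leq e^{t\widetilde I_\alpha(\cN)}\Tr\{X^\alpha\}
\qquad\text{for all }X>0.
\label{eq:homogeneous}
\end{equation}

\emph{The minimizer in $Z$.} Since $\Tr\{Y(X,Z)\}=\Tr\{Z\cN(X)\}$ and $\cN(X)>0$,
we have $f(X,Z)\to\infty$ as $\Vert Z\Vert\to\infty$, locally uniformly in $X$.
So minimizers exist and are locally bounded in $X$. Every minimizer has
$\Tr\{Z^{-q}\}=1$, as otherwise scaling it down would lower $f$. The minimizer is
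unique: $f$ is convex in $Z$, so the midpoint of two distinct minimizers would be
a minimizer, and it would have $\Tr\{Z^{-q}\}<1$ by strict convexity. Call it
$Z(X)$. If $X_k\to X>0$, then the sequence $Z(X_k)$ is bounded and each of its
limit points minimizes $f(X,\cdot)$. Hence $Z(X)$ is continuous.

\emph{The maximizer in $X$.} Let
\begin{equation}
g(X,Z)=f(X,Z)-e^{tr}\Tr\{X^\alpha\}+\ln\det X.
\end{equation}
By (\ref{eq:homogeneous}), the continuous function $g(X,Z(X))$ is at most
$\ln\det X-c\Tr\{X^\alpha\}$ for some $c>0$. This tends to $-\infty$ when any
eigenvalue of $X$ tends to $0$ or $\infty$, so $g(X,Z(X))$ has a maximizer
$X_0>0$. Fix a Hermitian $\Delta$, and for small $s\geq0$ put $X_s=X_0+s\Delta$
and $Z_s=Z(X_s)$. Then
\begin{equation}
g(X_s,Z_s)\leq g(X_0,Z_0)\leq g(X_0,Z_s).
\end{equation}
For $s>0$, the mean value theorem shows that the derivative of $g(\cdot,Z_s)$ in
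the direction $\Delta$ is nonpositive at some point between $X_0$ and $X_s$.
Letting $s\to0$, the same holds for $g(\cdot,Z_0)$ at $X_0$. As $\Delta$ was
arbitrary, the gradient there vanishes:
\begin{equation}
\alpha\,V^\dag\left(Z_0\otimes Y(X_0,Z_0)^t\right)V
-\alpha\,e^{tr}X_0^t+X_0^{-1}=0.
\label{eq:stationary}
\end{equation}

In Proposition~\ref{prop:test}, take $\rho=X_0$ and the state $\sigma=Z_0^{-q}$.
Since $\kappa-1=-\kappa t=-1/q$, we have
$\sigma^{\kappa-1}=\sigma^{-\kappa t}=Z_0$ and $\tau=Y(X_0,Z_0)$. Dropping the
positive term $X_0^{-1}$ from (\ref{eq:stationary}) gives (\ref{eq:test}).
\end{proof}

\begin{theorem}[The Gupta--Wilde bound]
\label{thm:exponent}
Let $\cN$ be a finite-dimensional quantum channel. Every entanglement-assisted
code for $\cN$ of blocklength $n\geq1$ and rate $R$ satisfies
\begin{equation}
p_{\mathrm{succ}}\leq\exp\left\{-n\sup_{\alpha>1}\frac{\alpha-1}{\alpha}
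\left(R-\widetilde I_\alpha(\cN)\right)\right\}.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:renyi} and Proposition~\ref{prop:test}, the bound
(\ref{eq:main}) holds with $t=\alpha-1$ for every $r>\widetilde I_\alpha(\cN)$.
Let $r$ decrease to $\widetilde I_\alpha(\cN)$, and then optimize over $\alpha$.
\end{proof}

\section{Conclusion}

For finite-dimensional channels, the exponential strong converse for
entanglement-assisted capacity follows from a first-order optimality condition
for one channel use. The three-lines theorem plays the part that a tail bound
plays in the classical proof. Entanglement across channel uses needs no separate
treatment, because the passage from one use to $n$ rests on two elementary facts:
the operator norm is multiplicative, and tensor products of orthonormal families
are orthonormal. The method also loses nothing in the exponent, since it
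reproduces the bound of \cite{GW}, which is optimal by \cite{LY}.

\end{document}
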